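\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Bend and Balance: Variational Credible Intervals with\\ Nearly Exact Coverage at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credible intervals from variational Bayes (VB) can be widened by raising the likelihood to a fraction $\omega$. Liu and Li (2025) select $\omega$ by a split bootstrap and state that, under five assumptions, the coverage tends to $1-\alpha$. We show that this statement fails for a bivariate normal mean, and we prove a stronger one for a new selection rule. The rule hides the observed sample in a table of simulated samples and assigns fractions to all rows by a linear program. For any tolerance $\eps$, the resulting interval has coverage between $1-\alpha$ and $1-\alpha+\eps$. This holds at every sample size and parameter value, for every functional and every VB algorithm, in any correctly specified model with positive densities. At regular points the guarantee costs nothing to first order: the selected fraction converges to the oracle fraction, even with $\eps=n^{-K}$ for an arbitrary $K$. In general no method has both properties with a tolerance below every power of $n$. We verify the regularity conditions for fractional VB in Gaussian mixtures.
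\end{abstract}

\noindent{\it Keywords:} Variational Bayes, fractional posterior, finite-sample coverage, weighted exchangeability, credible interval calibration

\section{Introduction}

Variational Bayes (VB) replaces posterior sampling by optimization over a tractable family, and it is a standard tool for latent-variable models. Its point estimates are often as good as those of the exact posterior. Its credible intervals tend to be too short, because a factorized approximation ignores posterior dependence (Wang and Blei, 2019).

One remedy is to raise the likelihood to a fraction $\omega$ and tune $\omega$ for frequentist coverage (Syring and Martin, 2019). Liu and Li (2025) apply this idea to the fractional VB of Yang et al.\ (2020), tune by a split bootstrap, and call the method trustworthy variational Bayes (TVB). Their main result, Theorem~2, asserts that the interval at the selected fraction has coverage tending to $1-\alpha$. It assumes pointwise and uniform consistency, a Donsker condition, Hadamard differentiability, and the existence of a unique oracle fraction $\omega^*$. Later guarantees for tuned posteriors, such as that of Tanaka (2026), are also limits under regularity conditions. They do not bound the coverage at a given sample size, or near a point where mixture components merge.

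In this paper we replace the limit by an inequality. For a tolerance $\eps$ chosen by the user, we select a fraction $\hat\omega$ whose credible interval for a functional $h(\theta)$ satisfies
\begin{equation}\label{eq:intro}
1-\alpha\;\le\;\PP_\theta\{h(\theta)\in C_{\hat\omega}\}\;\le\;1-\alpha+\eps
\qquad\text{for all $n$ and all $\theta$}.
\end{equation}
None of the five assumptions is needed. A coin toss between $\RR$ and $\emptyset$ also satisfies \eqref{eq:intro}, so the task is to obtain \eqref{eq:intro} from a rule that recovers the oracle interval in regular problems. We prove that $\hat\omega\to\omega^*$ in a smooth model whenever an oracle fraction exists locally uniformly and $\eps\to0$ slowly enough. For regular VB algorithms the same holds with $\eps=n^{-K}$ for any $K$, and this range of tolerances cannot be enlarged. A new rule is necessary even for the limiting statement, since we show that the split bootstrap can have the wrong limiting coverage.

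Section~\ref{sec:prelim} fixes notation and gives the counterexample. Section~\ref{sec:method} describes the rule and its sources, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:gmm} treats Gaussian mixtures. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proof} contains all proofs.

\section{Preliminaries on Fractional Variational Bayes}\label{sec:prelim}

We observe $\bX=(X_1,\dots,X_n)$, drawn independently from a density $p_\theta>0$ with $\theta\in\Theta$. The target is $h(\theta)$ for a function $h:\Theta\to\RR$. For a sample $\by$ we write $p_\theta(\by)=\prod_ip_\theta(y_i)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$. All functions and selections are taken to be measurable.

\subsection{Fractional VB}

Given a prior $\pi$, latent variables $\bZ$ and a sample $\by$, fractional VB maximizes
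\begin{equation}\label{eq:elbo}
\omega\,\EE_q\log\frac{p_\theta(\by,\bZ)}{q(\bZ)}-\mathrm{KL}\bigl(q(\theta)\,\|\,\pi\bigr)
\end{equation}
over a family of products $q(\theta)q(\bZ)$. The fraction $\omega$ ranges over a compact set $\Omega\subset(0,\infty)$. Let $C_\omega(\by)=[L_\omega(\by),U_\omega(\by)]$ be the equal-tailed $100(1-\alpha)\%$ credible interval for $h(\theta)$ that the algorithm returns. Unless stated otherwise, we assume only that $L_\omega\le U_\omega$. The algorithm may stop early, find a poor local optimum, or be inconsistent.

\subsection{A Limitation of Split-Bootstrap Calibration}

For each $\omega$ in a grid, grid-search TVB splits the data at random into two halves. It computes the proportion $\hat c(\omega)$ of $B$ bootstrap samples from the second half whose interval contains the VB estimate from the first half. It then selects the $\hat\omega_0$ that minimizes $|\hat c(\omega)-(1-\alpha)|$.

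\begin{prop}\label{prop:counter}
Let $X_i$ be bivariate normal with mean $\theta$, unit variances and known correlation $1/\sqrt2$. Take $h(\theta)=\theta_1$, a flat prior and the mean-field family. Then $C_\omega(\bX)$ has coverage $2\Phi(z/\sqrt{2\omega})-1$ for every $n$, so $\omega^*=1/2$. As $n,B\to\infty$, $\hat c(\omega)$ has a nondegenerate limit law. For the grid $\{1/2,3/4\}$,
\[
\limsup\PP_\theta\{h(\theta)\in C_{\hat\omega_0}(\bX)\}<1-\alpha .
\]
For the grid $\{1/4,1/2\}$ the lower limit of the coverage exceeds $1-\alpha$.
\end{prop}

This example has all the regularity that Liu and Li ask for. The VB mean is the sample mean, and the endpoints are affine in the empirical measure. The class $\{p_\theta^\omega\}$ is bounded and monotone in $\omega$, hence Donsker. The coverage does not depend on $n$ and has a unique root. Their Theorems~1 and~2 therefore do not hold as stated. Their proof substitutes the first-half estimate for $h(\theta)$ inside a sigmoid of fixed steepness and then passes to an indicator. That step fails because the error of the estimate has the same order as the width of the interval.

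\section{Trustworthy VB via a Balanced Table}\label{sec:method}

We keep two features of TVB, a sample split and a table of VB fits. The table now holds samples simulated from the model, together with the observed sample. If the rows are shuffled, then under any $\theta$ we know the exact probability that a given row is the observed one. Coverage conditional on the table is thus a finite sum, and we can constrain it directly.

Fix $\eps\in(0,\alpha]$ and put $\gamma=1-\alpha+\eps/2$. Let $\mathcal M$ be a menu of fractions, specified in Sections~\ref{sec:s1} and~\ref{sec:s2}, and let $\Omega_n\subset\Omega$ be finite.

\begin{enumerate}
\item \textbf{Screen.} Split $\bX$ into $\bX_1$ of size $k$ and $\bX_2$ of size $m=n-k$. With a proper prior $\Pi$ on $\Theta$, put
\[
\hat\Theta=\Bigl\{\theta:\ p_\theta(\bX_1)\ge\frac{\eps}{4}\int p_{\theta'}(\bX_1)\,\Pi(d\theta')\Bigr\}.
\]
Using $\bX_1$ only, choose a point $\vartheta\in\hat\Theta$ and a nonempty finite set $\mathcal G\subset\Theta$.

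\item \textbf{Tabulate.} Put $\bY_0=\bX_2$. Draw samples $\bY_1,\dots,\bY_B$ of size $m$ independently from $\bar p(\by)=|\mathcal G|^{-1}\sum_{\theta\in\mathcal G}p_\theta(\by)$. Define
\[
w_b(\theta)=\frac{p_\theta(\bY_b)/\bar p(\bY_b)}{\sum_{a=0}^Bp_\theta(\bY_a)/\bar p(\bY_a)},\qquad b=0,\dots,B.
\]
Steps 3 and 4 receive the rows in uniformly random order and are not told which one is observed.

\item \textbf{Bend.} Let $\bar\omega\in\Omega_n$ minimize
$\bigl|\sum_bw_b(\vartheta)\one\{h(\vartheta)\in C_\omega(\bY_b)\}-(1-\alpha)\bigr|$.

\item \textbf{Balance.} Let $D(\omega)=1\wedge|\omega-\bar\omega|$. Find probability measures $\rho_0,\dots,\rho_B$ on $\mathcal M$ that minimize, to within $1/n$,
\[
\sup_{\theta\in\hat\Theta}\ \sum_{b=0}^Bw_b(\theta)\int D\,d\rho_b
\]
subject to
\begin{equation}\label{eq:constraint}
\Bigl|\sum_{b=0}^Bw_b(\theta)\,\rho_b\{\omega:h(\theta)\in C_\omega(\bY_b)\}-\gamma\Bigr|\le\frac\eps4
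\qquad\text{for all }\theta\in\hat\Theta .
\end{equation}
If \eqref{eq:constraint} is infeasible, use the \emph{fallback}: add $C_0=\RR$ and $C_\infty=\emptyset$ to the menu, each with cost $D=1$, and solve again.

\item \textbf{Report.} Draw $\hat\omega\sim\rho_0$ and return $C_{\hat\omega}(\bX_2)$.
\end{enumerate}

Step 4 is a linear program with constraints indexed by $\hat\Theta$. The fallback is always feasible, since every $\rho_b$ may put mass $\gamma$ on $\RR$ and mass $1-\gamma$ on $\emptyset$. The VB fits do not depend on $h$, so one table serves every functional.

\subsection{Strategy I: One Fraction}\label{sec:s1}

Take $\mathcal M=\Omega$. Outside the fallback, the output is an ordinary fractional VB credible interval, as in TVB.

\subsection{Strategy II: One Fraction per Endpoint}\label{sec:s2}

Take $\mathcal M=\Omega^2$. For $\omega=(\omega_-,\omega_+)$ put $C_\omega=[L_{\omega_-},U_{\omega_+}]$, which is empty if the endpoints are reversed. We identify a single fraction with a diagonal pair and measure distances in the maximum norm. The extra freedom lets the program cancel small irregularities of the VB algorithm.

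\subsection{Related Literature}

Several recent methods tune a fraction for coverage. Tanaka (2026) matches an infinitesimal-jackknife variance and proves asymptotically nominal coverage for generalized posteriors. Sugasawa (2026) accelerates the calibration of Syring and Martin (2019) by reweighting. Fan et al.\ (2025) obtain asymptotically conservative sets by bagging VB. The recalibrations of Patel et al.\ (2023) and Cai et al.\ (2026) target coverage averaged over a prior. We know of no earlier calibration of VB that satisfies \eqref{eq:intro}.

The parts of our rule have precedents. Exact inference from importance weights that include the observed sample is due to Harrison (2012), and the same identity underlies weighted conformal prediction (Tibshirani et al., 2019). Restricting a nuisance parameter to a preliminary confidence set is the device of Berger and Boos (1994). Our set $\hat\Theta$ is the standard mixture likelihood-ratio set; see Kirschner et al.\ (2025). Numerical optimization under coverage or similarity constraints appears in Schafer and Stark (2009), Moreira and Moreira (2013) and Elliott et al.\ (2015). The successive correction in Lemma~\ref{lem:mix} follows the idea of Welch (1947) and of the iterated bootstrap (Hall and Martin, 1988). Lemma~\ref{lem:smooth} uses the convolution operators of Trotter (1959).

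Monte Carlo inversion (Dufour, 2006; Harrison, 2012) gives the lower bound in \eqref{eq:intro}, but with nuisance parameters it does not give the upper bound. Bootstrap iteration and approximate co-sufficient sampling (Barber and Janson, 2022) control both sides, but they need regularity and their error bounds involve unknown constants. Our contribution is a single rule that satisfies both bounds with no regularity and that attains the oracle interval at every polynomial tolerance.

\section{Theoretical Results}\label{sec:theory}

\begin{thm}[Finite-Sample Coverage]\label{thm:finite}
For either strategy, any $1\le k<n$, any $B\ge1$, any $\eps\in(0,\alpha]$, any function $h$ and any VB algorithm,
\[
1-\alpha\le\PP_\theta\{h(\theta)\in C_{\hat\omega}(\bX_2)\}\le1-\alpha+\eps
\qquad\text{for every }\theta\in\Theta .
\]
\end{thm}

\begin{rmk}
The probability is over the data and the randomization of the rule. The model need not be identifiable or finite-dimensional. The proof is unchanged if VB is fitted to $(\bX_1,\bY_b)$ in every row, so that the reported interval uses all the data. It is also unchanged if the marginal likelihood in Step 1 is replaced by a lower bound, such as the exponentiated evidence lower bound used by Kirschner et al.\ (2025).
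\end{rmk}

We next study the interval when the data come from a regular point $\theta_0$. Call a statistic $V(x)$ \emph{light} if $\sup_\theta\EE_\theta\|V(X_1)\|^r<\infty$ for every $r$. Call a sequence \emph{negligible} if it is $O(n^{-j})$ for every $j$, and call events negligible if their probabilities are.

\begin{assump}[Model]\label{as:model}
The set $\Theta\subset\RR^d$ is compact and convex, and $\theta_0$ is an interior point. The function $\log p_\theta(x)$ is $C^\infty$ in $\theta$, and each partial derivative of positive order is bounded over $\Theta$ by a light statistic. The Fisher information $I$ at $\theta_0$ is nonsingular, and no other $\theta\in\Theta$ gives the same law as $\theta_0$. The prior $\Pi$ has a density bounded away from zero near $\theta_0$.
\end{assump}

From now on $\ell=\log n$, and $\eps=\eps_n\to0$ with $\eps_n\ge n^{-K}$ for some fixed $K$ and all large $n$. We take
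\begin{equation}\label{eq:tuning}
k=\lfloor n/\ell\rfloor,\qquad
\mathcal G=\Theta\cap\{\vartheta+j/\sqrt n:\ j\in\mathbb Z^d,\ \|j\|_\infty\le\ell^2\},\qquad
B=\lceil\eps^{-2}\ell^{2d+4}\rceil .
\end{equation}
The set $\Omega_n$ has at most $n$ points, and its Hausdorff distance to $\Omega$ tends to zero. Put $\cN=\{\theta:\|\theta-\theta_0\|\le\ell^{3/2}/\sqrt n\}$. A generic sample of size $m$ is denoted by $\bY$, and a bar over a statistic denotes its average over $\bY$.

\begin{assump}[Oracle Fraction]\label{as:oracle}
There is a continuous function $c$ on $\Omega$ such that
\[
\delta_n=\sup_{\theta\in\cN}\sup_{\omega\in\Omega}\bigl|\PP_\theta\{h(\theta)\in C_\omega(\bY)\}-c(\omega)\bigr|\to0 .
\]
The equation $c(\omega)=1-\alpha$ has a unique solution $\omega^*$, and $\max c>1-\alpha$.
\end{assump}

\begin{thm}[Oracle Property]\label{thm:oracle}
Under Assumptions~\ref{as:model} and~\ref{as:oracle}, suppose that $\delta_n=o(\eps_n)$. Then, under $\theta_0$ and for either strategy, the fallback is used with negligible probability and $\hat\omega\to\omega^*$ in probability.
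\end{thm}

\begin{rmk}
Assumption~\ref{as:oracle} is a locally uniform version of Assumption~5 of Liu and Li (2025), and it is the only condition on the algorithm or on $h$. If the tolerance is chosen too small, the interval may deteriorate, but Theorem~\ref{thm:finite} still applies.
\end{rmk}

The tolerance in Theorem~\ref{thm:oracle} exceeds the coverage error of the oracle fraction itself. We now go below that error by any power of $n$.

\begin{assump}[First-Order Linearity]\label{as:linear}
The set $\Omega$ is an interval with $\omega^*$ in its interior, and $h$ is $C^\infty$ near $\theta_0$. There is a light statistic $\psi$ with $s^2=\mathrm{Var}_{\theta_0}\psi>0$ and $\nabla_\theta\EE_\theta\psi|_{\theta_0}=\nabla h(\theta_0)$. For each $\eta>0$, the following holds with $\PP_\theta$-probability $1-o(\eps_n)$, uniformly over $\theta\in\cN$. The endpoints of $C_\omega(\bY)$ are continuous in $\omega$, and for all $\omega\in\Omega$ they are within $\eta/\sqrt m$ of
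\[
h(\theta)+\bar\psi-\EE_\theta\psi\ \mp\ zs\sqrt{\omega^*/(m\omega)} .
\]
\end{assump}

By the Lyapunov central limit theorem, Assumptions~\ref{as:model} and~\ref{as:linear} imply Assumption~\ref{as:oracle} with $c(\omega)=2\Phi(z\sqrt{\omega^*/\omega})-1$.

Strategy I needs one more condition. Call a sequence of $C^\infty$ functions \emph{tame} if each partial derivative, including the function itself, is bounded uniformly in the argument and in large $n$. A \emph{smooth family} is a family of intervals
\begin{equation}\label{eq:family}
C^\circ_\omega=\bigl[\,G(\bar V)-m^{-1/2}W_n^-(\bar V,\omega),\ \ G(\bar V)+m^{-1/2}W_n^+(\bar V,\omega)\,\bigr]
\end{equation}
with the following properties, where $\mu(\theta)=\EE_\theta V$ and $\mu_0=\mu(\theta_0)$:
\begin{itemize}
\item $V$ is a light vector, $G$ is $C^\infty$ near $\mu_0$, and $G(\mu(\theta))=h(\theta)$ near $\theta_0$;
\item $\mathrm{Var}_{\theta_0}\{\nabla G(\mu_0)'V\}=s^2$;
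\item $W_n^\pm$ are tame near $(\mu_0,\omega^*)$, and $W_n^\pm(\mu_0,\omega)\to zs\sqrt{\omega^*/\omega}$.
\end{itemize}

\begin{assump}[Smooth Endpoints]\label{as:smooth}
For every $j$ there is a smooth family whose endpoints are within $n^{-j}$ of those of $C_\omega(\bY)$ for all $\omega$ in a fixed neighborhood of $\omega^*$, with $\PP_\theta$-probability $1-O(n^{-j})$ uniformly over $\theta\in\cN$.
\end{assump}

\begin{thm}[Oracle Property at Every Polynomial Tolerance]\label{thm:poly}
Let $K$ be arbitrary and $n^{-K}\le\eps_n\to0$. Under Assumptions~\ref{as:model} and~\ref{as:linear}, Strategy II has the following properties under $\theta_0$:
\begin{enumerate}
\item[(a)] the fallback is used with negligible probability;
\item[(b)] $\hat\omega\to\omega^*$ in probability;
\item[(c)] the endpoints of $C_{\hat\omega}(\bX_2)$ differ from those of the full-data oracle interval $C_{\omega^*}(\bX)$ by $o_P(n^{-1/2})$.
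\end{enumerate}
If Assumption~\ref{as:smooth} also holds, Strategy I has the same properties.
\end{thm}

\begin{rmk}
By (a), the probability of reporting $\RR$ or $\emptyset$ through the fallback is of smaller order than $\eps_n$, so these sets are not the source of the accuracy. No Edgeworth expansion or Cram\'er condition is assumed, and the data may be discrete. Strategy II uses nothing about the algorithm beyond its first-order behavior.
\end{rmk}

The restriction to polynomial tolerances is necessary, for any method.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $\eps_n$ be negligible and $X_i\sim N(\theta,\mathrm{Id}_2)$. There is a $C^\infty$ function $h$ with $h(0)=0$ and $\nabla h(0)=(0,1)'$ for which no sequence of possibly randomized intervals has both of the following properties:
\begin{enumerate}
\item[(i)] its coverage of $h(\theta)$ is within $\eps_n$ of $1-\alpha$ throughout a neighborhood of $0$;
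\item[(ii)] under $\theta=0$ its endpoints are $\bar X_{\cdot2}\mp z/\sqrt n+o_P(n^{-1/2})$, where $\bar X_{\cdot2}$ is the mean of the second coordinates.
\end{enumerate}
\end{prop}

In this model mean-field VB with a flat prior is exact, so (ii) is property (c) of Theorem~\ref{thm:poly}.

\section{Example: Gaussian Mixture Model}\label{sec:gmm}

Let $p_\theta(x)=\sum_{a=1}^N\pi_aN(x\mid\nu_a,\Lambda_a^{-1})$, with unknown weights, means and precision matrices. Let $\Theta$ be a compact convex set of such parameters with positive weights and positive definite precisions. It may contain points at which components coincide. Let $\Pi$ be uniform on $\Theta$.

As in Liu and Li (2025), VB uses a Dirichlet prior for the weights and Gaussian--Wishart priors for the components. We run coordinate ascent on \eqref{eq:elbo} to convergence, starting from the maximum likelihood estimate over $\Theta$. On samples where it does not converge, any output is allowed.

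Call an interior point $\theta_0$ \emph{regular} if its components are distinct, no other relabeling of it lies in $\Theta$, $I$ is nonsingular, and $h$ is $C^\infty$ near $\theta_0$ with $\dot h=\nabla h(\theta_0)\neq0$. Let $I_c$ be the complete-data information at $\theta_0$, and put
\[
\omega^*=\dot h'I_c^{-1}\dot h\big/\dot h'I^{-1}\dot h .
\]

\begin{cor}\label{cor:gmm}
Fix $K>0$ and use Strategy I with $\eps=\alpha n^{-K}$ and the tuning \eqref{eq:tuning}. For every $n\ge3$ and every $\theta\in\Theta$,
\[
1-\alpha\le\PP_\theta\{h(\theta)\in C_{\hat\omega}(\bX_2)\}\le1-\alpha+\alpha n^{-K}.
\]
If $\theta_0$ is regular and $\Omega$ is an interval with $\omega^*$ in its interior, then Assumptions~\ref{as:model}--\ref{as:smooth} hold. Hence (a)--(c) of Theorem~\ref{thm:poly} hold, and the interval has the efficient length $2z\sqrt{\dot h'I^{-1}\dot h/n}\,\{1+o_P(1)\}$.
\end{cor}

\section{Discussion}\label{sec:disc}

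A fraction can be selected so that the coverage of a VB interval is known in advance to any polynomial accuracy, with no first-order loss of length at regular points. The guarantee has three costs.

First, it relies on the model. Correct specification is also the setting of Liu and Li (2025), but our rule must in addition evaluate $p_\theta$ and simulate from it. Second, the rule is randomized, and in Theorems~\ref{thm:oracle} and~\ref{thm:poly} the final fit leaves out a vanishing share of the data. Third, the table has $\eps^{-2}$ rows up to a logarithmic factor whose exponent grows with $d$, and \eqref{eq:constraint} must be certified on all of $\hat\Theta$. We have not studied numerical implementation. Reducing these costs while keeping Theorem~\ref{thm:finite} is a natural next problem.

\section{Proof}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The precision matrix has diagonal entries $2$. The mean-field factor for $\theta_1$ is therefore normal, centered at the sample mean, with variance $1/(2n\omega)$. This gives the coverage $2\Phi(t_\omega)-1$ with $t_\omega=z/\sqrt{2\omega}$.

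Let $D_\omega$ be $\sqrt{n/2}$ times the difference of the first-coordinate means of the two halves used at $\omega$. The bootstrap central limit theorem for a mean, and the law of large numbers over the $B$ replicates, give
\[
\hat c(\omega)=H(t_\omega,D_\omega)+o_P(1),\qquad H(t,u)=\Phi(t-u)-\Phi(-t-u).
\]
Given the splits at the two grid points, the two variables $D_\omega$ are jointly normal with mean $0$ and variance $2$. Their correlation is the normalized inner product of two independent balanced sign vectors, which tends to zero in probability. So they converge to independent $N(0,2)$ variables, and the limit of $\hat c(\omega)$ is nondegenerate.

Let $\omega'\ne1/2$ be the other grid point. The function $H(t,\cdot)$ is positive, continuous and vanishes at infinity. Hence $\{(u,u'):H(z,u)<H(t_{\omega'},u')<1-\alpha\}$ is a nonempty open set, and $\liminf\PP(\hat\omega_0=\omega')>0$.

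Finally, $\hat\omega_0$ depends on the data only through the differences $X_i-\bar X$, so it is independent of $\bar X$. The coverage therefore equals
\[
1-\alpha+2\{\Phi(t_{\omega'})-\Phi(z)\}\,\PP(\hat\omega_0=\omega'),
\]
which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on $\bX_1$. Index the rows by their shuffled positions, and let $J$ be the position of the observed row. Under $\theta$, the joint density of $J$ and the shuffled rows at $(b,\by_0,\dots,\by_B)$ is
\[
\frac1{B+1}\,\frac{p_\theta(\by_b)}{\bar p(\by_b)}\prod_{a=0}^B\bar p(\by_a).
\]
Let $\mathcal T$ be the $\sigma$-field generated by $\bX_1$ and the shuffled rows. Then $\PP_\theta(J=b\mid\mathcal T)=w_b(\theta)$. The measures $\rho_b$ are $\mathcal T$-measurable, so
\begin{align}
\PP_\theta\{h(\theta)\in C_{\hat\omega}(\bX_2)\mid\mathcal T\}&=\sum_bw_b(\theta)\,\rho_b\{\omega:h(\theta)\in C_\omega(\bY_b)\},\label{eq:condcov}\\
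\EE_\theta\{D(\hat\omega)\mid\mathcal T\}&=\sum_bw_b(\theta)\int D\,d\rho_b .\label{eq:condcost}
\end{align}
On the event $\{\theta\in\hat\Theta\}$, constraint \eqref{eq:constraint} puts \eqref{eq:condcov} within $\eps/4$ of $\gamma$. The ratio $\int p_{\theta'}(\bX_1)\Pi(d\theta')/p_\theta(\bX_1)$ has mean one under $\theta$, so Markov's inequality gives $\PP_\theta(\theta\notin\hat\Theta)\le\eps/4$. The coverage is therefore within $\eps/2$ of $\gamma=1-\alpha+\eps/2$.
\end{proof}

Assumption~\ref{as:model} is in force in Lemmas~\ref{lem:local}--\ref{lem:mix}. Positive constants $C$ and $c_0$ do not depend on $n$, and $n$ is large. We use three facts about a light vector $V$.
\begin{enumerate}
\item[(F1)] Each $|\partial_\theta^\nu p_\theta|/p_\theta$ is bounded by a light statistic. Taylor's formula and Fubini's theorem then justify differentiation under the integrals below. In particular $\mu$ is $C^\infty$ with bounded derivatives.
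\item[(F2)] By the Marcinkiewicz--Zygmund inequality, $\sqrt m\{\bar V-\mu(\theta)\}$ has bounded moments of every order, uniformly in $m$ and $\theta$. So $\|\bar V\|\le C$ outside a negligible event, uniformly over $\Theta$. Also $\|\bar V-\mu_0\|\le n^{-1/3}$ outside a negligible event, uniformly over $\cN$.
\item[(F3)] We may append the score $\nabla\log p_{\theta_0}$ to $V$. Its mean has Jacobian $I$ at $\theta_0$. The inverse function theorem and a cutoff then give a $C^\infty$ map $\tau$, bounded with all its derivatives, such that $\tau(\mu(\theta))=\theta$ near $\theta_0$.
\end{enumerate}

\begin{lem}\label{lem:local}
$\PP_{\theta_0}(\hat\Theta\not\subset\cN)$ is negligible.
\end{lem}

\begin{proof}
We have $\int\sqrt{p_\theta p_{\theta_0}}\le\exp(-c_0\|\theta-\theta_0\|^2)$ on $\Theta$. Near $\theta_0$ this follows from Fatou's lemma and the nonsingularity of $I$. Elsewhere it follows from continuity, compactness and identifiability.

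By (F2) for the sample $\bX_1$, outside a negligible event $\theta\mapsto\log p_\theta(\bX_1)$ is $Cn$-Lipschitz. Integrating over the ball of radius $1/n$ about $\theta_0$ shows that the marginal likelihood is then at least $c_0n^{-d}p_{\theta_0}(\bX_1)$.

Fix a $1/n$-net of $\Theta\setminus\cN$ consisting of $O(n^d)$ points of that set. If $\hat\Theta\not\subset\cN$, some net point $\theta$ has $p_\theta(\bX_1)/p_{\theta_0}(\bX_1)\ge c_0n^{-d-K}$. Markov's inequality for the square root of this ratio bounds its probability by
\[
Cn^{(d+K)/2}\exp(-c_0k\ell^3/n)\le Cn^{(d+K)/2}e^{-c_0\ell^2/2}.
\]
A union bound over the net finishes the proof.
\end{proof}

\begin{lem}\label{lem:table}
Let $\mathcal F_n$ be a nonrandom family of $O(n)$ functions $F(\by,\xi)\in[0,1]$, each monotone in $\xi\in\RR$. Under $\theta_0$, outside a negligible event,
\[
\sup_{F\in\mathcal F_n}\ \sup_{\theta\in\cN}\ \sup_{\xi\in\RR}\ \Bigl|\sum_bw_b(\theta)F(\bY_b,\xi)-\EE_\theta F(\bY,\xi)\Bigr|\le C\eps/\ell .
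\]
\end{lem}

\begin{proof}
Add the constant $1$ to $\mathcal F_n$. By Lemma~\ref{lem:local} we may condition on a value of $\bX_1$ with $\vartheta\in\cN$. Let $M$ be a light bound for the first two derivatives of $\log p_\theta$, and put $\mathcal D=\{\by:\sum_iM(y_i)\le Cn\}$. Since $B$ is polynomial in $n$, (F2) shows that all rows lie in $\mathcal D$ outside a negligible event.

Each $\theta\in\cN$ is a convex combination of the corners of a lattice cell, and these corners belong to $\mathcal G$. Expand $\log p_{\theta'}(\by)$ about $\theta$ at each corner $\theta'$ and take that convex combination. The linear terms cancel, and for $\by\in\mathcal D$ the remainders are bounded by $C$. So some corner has $p_{\theta'}(\by)\ge e^{-C}p_\theta(\by)$, and
\[
r_\theta:=\one_{\mathcal D}\,p_\theta/\bar p\le e^C|\mathcal G|\le C\ell^{2d}.
\]
For fixed $\theta$ and any function $0\le g\le1$, the variable $r_\theta g$ has mean $\EE_\theta(g\one_{\mathcal D})$ and variance at most $C\ell^{2d}$ under $\bar p$. Bernstein's inequality and \eqref{eq:tuning} give
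\begin{equation}\label{eq:bern}
\PP\Bigl\{\Bigl|\frac1B\sum_{b=1}^B(r_\theta g)(\bY_b)-\EE_\theta(g\one_{\mathcal D})\Bigr|>\frac\eps\ell\Bigr\}\le2e^{-c_0\ell^2}.
\end{equation}

Take an $(\eps/n^2)$-net of $\cN$ of polynomial size. For a net point $\theta$ and $F\in\mathcal F_n$, divide the values of $\xi$ into $O(\ell/\eps)$ intervals on each of which $\EE_\theta F(\bY,\xi)$ varies by at most $\eps/\ell$. On each interval take the pointwise infimum and supremum of $F$. By monotone convergence their means differ by at most $\eps/\ell$. Apply \eqref{eq:bern} to all these brackets. There are polynomially many, so the total failure probability is negligible.

Moving $\theta$ to the nearest net point multiplies $r_\theta$ by $1+O(\eps/n)$. The observed row adds at most $C\ell^{2d}/B\le\eps/\ell$, and $\sup_\theta\PP_\theta(\mathcal D^c)$ is negligible. Hence, uniformly,
\[
B^{-1}\sum_{b=0}^Br_\theta(\bY_b)F(\bY_b,\xi)=\EE_\theta F(\bY,\xi)+O(\eps/\ell).
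\]
Dividing by the same relation for $F=1$ gives the result.
\end{proof}

A \emph{comparison rule} is a Markov kernel $\rho(\cdot\mid\by)$ on $\mathcal M$ that selects only nonempty intervals. It may depend on $n$ and on $\theta_0$, because it serves only to bound the value of the program.

\begin{lem}\label{lem:compare}
Let Assumption~\ref{as:oracle} hold. Suppose that for every $\eta>0$ there are comparison rules with
\[
\sup_{\theta\in\cN}\bigl|\EE_\theta\,\rho\{\omega:h(\theta)\in C_\omega(\bY)\mid\bY\}-\gamma\bigr|=o(\eps),
\qquad
\sup_\by\int|\omega-\omega^*|\,\rho(d\omega\mid\by)\le\eta
\]
for large $n$. Then the fallback has negligible probability and $\hat\omega\to\omega^*$ in probability.
\end{lem}

\begin{proof}
For $L\le U$ we have $\one\{\xi\in[L,U]\}=\one\{L\le\xi\}-\one\{U<\xi\}$. So Lemma~\ref{lem:table} applies to the coverage indicators of the fractions in $\Omega_n$ and to the coverage probability of a comparison rule.

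By Lemmas~\ref{lem:local} and~\ref{lem:table}, the criterion in Step 3 is within $\delta_n+C\eps/\ell$ of $|c(\omega)-(1-\alpha)|$ on $\Omega_n$, outside a negligible event. Continuity of $c$ and uniqueness of its root give $\bar\omega\to\omega^*$ in probability.

By the same lemmas, $\rho_b=\rho(\cdot\mid\bY_b)$ satisfies \eqref{eq:constraint} outside a negligible event. The fallback is then not used, and the value of the program is at most $\eta+|\bar\omega-\omega^*|$. Applying \eqref{eq:condcost} on the event $\{\theta_0\in\hat\Theta\}$ gives
\[
\EE_{\theta_0}D(\hat\omega)\le\eta+\EE_{\theta_0}|\bar\omega-\omega^*|+1/n+\eps/4+o(1)=\eta+o(1).
\]
Since $\eta$ is arbitrary, $|\hat\omega-\bar\omega|\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Choose $\omega'$ with $c(\omega')>1-\alpha$, and put $\lambda=(\eps/2)/\{c(\omega')-(1-\alpha)\}$. Consider the rule that selects $\omega'$ with probability $\lambda$ and $\omega^*$ otherwise. Its coverage is within $\delta_n=o(\eps)$ of $\gamma$ on $\cN$, and its mean distance from $\omega^*$ is $O(\eps)$. Apply Lemma~\ref{lem:compare}.
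\end{proof}

Theorem~\ref{thm:poly} requires much more accurate comparison rules. The next two lemmas construct them.

\begin{lem}\label{lem:smooth}
Let $V$ be light and let $O$ be an open subset of $\Theta$. Let $\Psi_n(\theta,u)$ be $C^\infty$, with each partial derivative bounded by a polynomial in $\|u\|$, uniformly in $n$ and $\theta\in O$. Then $\theta\mapsto\EE_\theta\Psi_n\bigl(\theta,\sqrt m\{\bar V-\mu(\theta)\}\bigr)$ is tame on $O$.
\end{lem}

\begin{proof}
Call a collection of functions of $u$ \emph{moderate} if each derivative has a polynomial bound common to the collection. Put $\tilde V=V(X_1)-\mu(\theta)$ and $Q_\theta g(u)=\EE_\theta g(u+\tilde V/\sqrt m)$. Since $\EE_\theta\tilde V=0$, Taylor's formula gives $Q_\theta=\mathrm{Id}+m^{-1}R_\theta$, where
\[
R_\theta g(u)=\int_0^1(1-t)\,\EE_\theta\bigl\{\tilde V'\nabla^2g(u+t\tilde V/\sqrt m)\tilde V\bigr\}\,dt .
\]
By (F1), every $\theta$-derivative of $R_\theta$ maps moderate collections to moderate collections, uniformly in $m$ and $\theta$. By (F2), so do the powers $Q_\theta^i$, uniformly in $0\le i\le m$.

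Now $\EE_\theta g(\sqrt m\{\bar V-\mu(\theta)\})=Q_\theta^mg(0)$. By the Leibniz rule, a $\theta$-derivative of order $r$ of $Q_\theta^m$ is a sum, over $1\le a\le r$, of $O(m^a)$ products in which exactly $a$ factors are differentiated. Each such product equals $m^{-a}$ times a composition of $a$ derivatives of $R_\theta$ and at most $a+1$ powers of $Q_\theta$. So all $\theta$-derivatives of $Q_\theta^mg(0)$ are bounded, uniformly over a moderate collection of $g$. Apply this to $g=\partial_{\theta'}^\nu\Psi_n(\theta',\cdot)$ and use the chain rule on the diagonal $\theta'=\theta$.
\end{proof}

\begin{lem}\label{lem:mix}
Let $C^\circ_\omega$ be a smooth family, $j$ a positive integer and $\eta>0$ small. There is a kernel $\rho(\cdot\mid\by)$ supported in $[\omega^*-\eta,\omega^*+\eta]$ such that
\[
\sup_{\theta\in\cN}\bigl|\EE_\theta\,\rho\{\omega:h(\theta)\in C^\circ_\omega\mid\bY\}-\gamma\bigr|=O(n^{-j}).
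\]
The bound persists if the endpoints are perturbed by at most $n^{-j-1}$.
\end{lem}

\begin{proof}
\emph{Step 1: smoothing.} The functions $W_n^\pm(\mu_0,\cdot)$ are tame and converge, so their derivatives converge too. Hence $W_n^\pm\ge c_0$ and $\partial_\omega W_n^\pm\le-c_0$ for $v$ in a small ball about $\mu_0$ and $|\omega-\omega^*|\le2\eta$. Compose the argument $v$ of $G$ and $W_n^\pm$ with a smooth map into a compact subset of this ball that has bounded derivatives and is the identity near $\mu_0$. By (F2) this alters the intervals only on a negligible event. We may thus assume that tameness and the two inequalities hold for all $v$.

Choose $C^\infty$ probability densities $\kappa_1$ and $\kappa_0$ with compact supports in $(\omega^*-\eta,\omega^*)$ and $(\omega^*,\omega^*+\eta)$ respectively. Define
\[
\chi_i(v,t)=\int\one\{-W_n^+(v,\omega)\le t\le W_n^-(v,\omega)\}\,\kappa_i(\omega)\,d\omega .
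\]
The indicator equals $\one\{W_n^-\ge t\}+\one\{W_n^+\ge-t\}-1$. Each of the first two terms integrates to the distribution function of $\kappa_i$ composed with the inverse of $W_n^\pm(v,\cdot)$, extended by constants. So $\chi_i$ is tame.

If $\omega$ is drawn from $\kappa_i$, the coverage of $C^\circ_\omega$ is
\[
A_i(\theta)=\EE_\theta\chi_i(\bar V,T),\qquad T=\sqrt m\{G(\bar V)-h(\theta)\}.
\]
Put $u=\sqrt m\{\bar V-\mu(\theta)\}$. For $\theta$ near $\theta_0$,
\begin{equation}\label{eq:Tint}
\bar V=\mu(\theta)+u/\sqrt m,\qquad T=\int_0^1\nabla G\bigl(\mu(\theta)+ru/\sqrt m\bigr)'u\,dr .
\end{equation}
Lemma~\ref{lem:smooth} therefore shows that $A_0$ and $A_1$ are tame near $\theta_0$.

By the central limit theorem, $A_i(\theta_0)\to\int\{2\Phi(z\sqrt{\omega^*/\omega})-1\}\kappa_i(\omega)\,d\omega$. This limit is above $1-\alpha$ for $i=1$ and below it for $i=0$. Since $\gamma\to1-\alpha$ and the $A_i$ are uniformly Lipschitz, there is a fixed ball $O$ about $\theta_0$ on which $A_0+c_0\le\gamma\le A_1-c_0$. We take $O$ small enough that $\tau(\mu(\theta))=\theta$ on $O$.

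\emph{Step 2: the mixing probability.} Let $\zeta$ be a smooth cutoff supported in $O$ and equal to one on a smaller ball $O'$ about $\theta_0$. For a tame sequence $g$ on $\RR^d$ define
\[
\mathcal Eg(\theta)=\frac{\zeta(\theta)}{A_1(\theta)-A_0(\theta)}\,
\EE_\theta\Bigl[\sqrt m\,\{g(\tau(\bar V))-g(\theta)\}\,(\chi_1-\chi_0)(\bar V,T)\Bigr].
\]
The first factor in the expectation has the integral form \eqref{eq:Tint}, with $g\circ\tau$ in place of $G$. So $\mathcal Eg$ is tame by Lemma~\ref{lem:smooth}. Put
\[
g_0=\zeta\,\frac{\gamma-A_0}{A_1-A_0},\qquad g=\sum_{i=0}^{2j-1}(-m^{-1/2}\mathcal E)^ig_0 .
\]
Then $g=g_0+O(m^{-1/2})$, and by telescoping $g+m^{-1/2}\mathcal Eg=g_0+O(m^{-j})$. For $\theta\in O'$ it follows that
\begin{equation}\label{eq:solved}
\EE_\theta\bigl[\chi_0+g(\tau(\bar V))(\chi_1-\chi_0)\bigr]
=A_0+(A_1-A_0)\bigl(g+m^{-1/2}\mathcal Eg\bigr)=\gamma+O(m^{-j}).
\end{equation}

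\emph{Step 3: the rule.} On $O'$ the function $g_0$ is bounded away from $0$ and $1$, so $g$ takes values in $[0,1]$ there. For $\theta\in\cN$ we have $\tau(\bar V)\in O'$ outside a negligible event. Let $\rho$ draw from $\kappa_1$ with probability $g(\tau(\bar V))$, truncated to $[0,1]$, and from $\kappa_0$ otherwise. Since $g$ is bounded, the truncation changes \eqref{eq:solved} by a negligible amount.

Given $\by$, each endpoint of $C^\circ_\omega$ has a density at most $C\sqrt m$ under $\rho$. A perturbation of size $n^{-j-1}$ matters only if an endpoint is that close to $h(\theta)$, which has probability $O(n^{-j})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix an integer $j>K$ and a small $\eta>0$. For (a) and (b) it suffices to supply comparison rules for Lemma~\ref{lem:compare}.

\emph{Strategy I.} Take the smooth family given by Assumption~\ref{as:smooth} with exponent $j+1$, and apply the kernel of Lemma~\ref{lem:mix} to the actual VB intervals. Its coverage is $\gamma+O(n^{-j})=\gamma+o(\eps)$ on $\cN$, and it is supported within $\eta$ of $\omega^*$.

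\emph{Strategy II.} Let $V=(\psi,\nabla\log p_{\theta_0})$ and $\Delta(\theta)=h(\theta)-\EE_\theta\psi$, so that $\nabla\Delta(\theta_0)=0$. Then
\[
G(\bar V)=\bar\psi+\Delta(\tau(\bar V)),\qquad W_n^\pm=zs\sqrt{\omega^*/\omega}
\]
define a smooth family $C^\circ_\omega$. By (F2), uniformly over $\theta\in\cN$ and outside a negligible event,
\[
G(\bar V)-\{h(\theta)+\bar\psi-\EE_\theta\psi\}=\Delta(\tau(\bar V))-\Delta(\theta)=O(n^{-2/3}).
\]
Let $\mathcal H$ be the set of samples on which the VB endpoints are continuous in $\omega$ and within $\eta'/\sqrt m$ of those of $C^\circ_\omega$ for all $\omega\in\Omega$. For each fixed $\eta'>0$, Assumption~\ref{as:linear} gives $\sup_{\theta\in\cN}\PP_\theta(\mathcal H^c)=o(\eps)$.

Take $\eta'$ small in terms of $\eta$, and let $|\omega-\omega^*|\le\eta$. On $\mathcal H$, each endpoint of $C^\circ_\omega$ lies between the corresponding VB endpoints at $\omega^*-2\eta$ and $\omega^*+2\eta$. By the intermediate value theorem there are smallest $\omega_-,\omega_+\in[\omega^*-2\eta,\omega^*+2\eta]$ with $[L_{\omega_-},U_{\omega_+}]=C^\circ_\omega$. On $\mathcal H$, draw $\omega$ from the kernel of Lemma~\ref{lem:mix} and select this pair. Off $\mathcal H$, select $\omega^*$. This rule has coverage $\gamma+o(\eps)$ on $\cN$ and is supported within $2\eta$ of $\omega^*$.

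\emph{Part (c).} The expansion in Assumption~\ref{as:linear} is uniform in $\omega$. By (b), the reported endpoints are therefore $h(\theta_0)+\bar\psi-\EE_{\theta_0}\psi\mp zs/\sqrt m+o_P(n^{-1/2})$. As $n$ varies, $m$ takes every large integer value, so the same expansion holds for $C_{\omega^*}(\bX)$ with sample size $n$. Since $k/n\to0$, the two expansions differ by $o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For any sequence of intervals $C_n$, put $a_n(u)=\PP_{u/\sqrt n}(0\in C_n)-(1-\alpha)$ for $u\in\RR^2$. By sufficiency, $a_n$ is the convolution of the standard normal density with a function bounded by one. Its derivatives of each order are thus bounded by universal constants. Suppose $|a_n(\cdot,b)|\le n^{-J}$ at $J$ distinct points of $\{1/n,\dots,3J/n\}$. Lagrange interpolation then gives $|a_n(0,b)|\le C_Jn^{-J}$, where $C_J$ depends only on $J$.

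Choose integers $n_J$ growing so fast that $\eps_{n_J}\le n_J^{-J}$, that $C_Jn_J^{-J/3}\to0$, and that the intervals $n_J^{-3/2}[1/2,3J+1/2]$ are disjoint and shrink to zero. On the $J$th interval write $n=n_J$ and $b_J=n^{-J/3}$. There, let $g$ be a sum of disjoint rescaled copies of a fixed bump, each of width $n^{-3/2}$, such that $\sqrt n\,g(in^{-3/2})$ cycles through $-b_J,0,b_J$ for $i=1,\dots,3J$. Put $g=0$ elsewhere. The $r$th derivative of $g$ on the $J$th interval is $O(n_J^{-J/3+3r/2})$. So $g$ is $C^\infty$, and all its derivatives vanish at $0$. Let $h(\theta)=\theta_2-g(\theta_1)$.

Suppose (i) holds. Since $h=0$ on the graph of $g$, the interpolation bound applies for $n=n_J$, large $J$, and each $b\in\{-b_J,0,b_J\}$. The second difference quotient of $a_n(0,\cdot)$ at these points is at most $4C_Jn^{-J/3}$ in absolute value. Third derivatives are bounded, so $\partial_2^2a_{n_J}(0)\to0$. If (ii) held, we would instead have
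\[
\partial_2^2a_n(0)=\EE_0\bigl[(n\bar X_{\cdot2}^2-1)\one\{0\in C_n\}\bigr]\to\int_{-z}^z(t^2-1)\varphi(t)\,dt=-2z\varphi(z)\ne0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
The coverage bounds are Theorem~\ref{thm:finite}. Derivatives of $\log p_\theta(x)$ are bounded over $\Theta$ by polynomials in $\|x\|$. A finite Gaussian mixture determines its mixing distribution (Yakowitz and Spragins, 1968). So Assumption~\ref{as:model} holds at a regular $\theta_0$. It remains to check Assumptions~\ref{as:linear} and~\ref{as:smooth}. Probability statements below are uniform over $\theta\in\cN$, and all bounds are uniform over $\omega\in\Omega$.

Write the complete-data density as $\exp\{\phi(\theta)'T(x,a)\}$, where $T(x,a)$ has $a$th block $(1,x,xx')$ and other blocks zero. Use free coordinates on the affine hull of its range. The map $t(\theta)=\EE_\theta T$ has a smooth inverse $\theta(t)$ near $t_0=t(\theta_0)$, and $\theta(t)$ maximizes $\phi(\theta)'t$. Put
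\[
S(x;\phi)=\frac{\sum_aT(x,a)e^{\phi'T(x,a)}}{\sum_ae^{\phi'T(x,a)}},\qquad
q_{t,\omega}(\theta)\propto\pi(\theta)e^{m\omega\phi(\theta)'t},\qquad
\phi_n(t,\omega)=\EE_{q_{t,\omega}}\phi(\theta).
\]
Coordinate ascent on \eqref{eq:elbo} iterates the map $t\mapsto m^{-1}\sum_iS(Y_i;\phi_n(t,\omega))$. Every $\phi$-derivative of $S$ is bounded by a polynomial in $\|x\|$, uniformly in $\phi$.

\emph{Step 1: the conjugate factor.} The law $q_{t,\omega}$ is a product of Dirichlet and Gaussian--Wishart laws. Their moments express $\phi_n$ through rational functions, log-determinants and the digamma function $\Gamma'/\Gamma$. The $r$th derivative of $(\Gamma'/\Gamma)(x)-\log x$ is $O(x^{-r-1})$ as $x\to\infty$. Hence
\begin{equation}\label{eq:phin}
m\{\phi_n(t,\omega)-\phi(\theta(t))\}\ \text{is tame for $t$ near $t_0$.}
\end{equation}

For the quantiles, use local coordinates for $\theta$ in which $h$ is the first coordinate. Multiply $q_{t,\omega}$ by a smooth cutoff that is supported in a small ball and equals one near $\theta_0$. For $t$ near $t_0$ this removes exponentially small mass. Under the resulting law, $u=\sqrt m\{\theta-\theta(t)\}$ has density proportional to
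\[
\beta\bigl(\theta(t)+u/\sqrt m\bigr)\exp\Bigl\{-\omega\int_0^1(1-r)\,u'H_t\bigl(\theta(t)+ru/\sqrt m\bigr)u\,dr\Bigr\}.
\]
Here $\beta$ is smooth, supported in the ball and positive near $\theta_0$, and $H_t=-\nabla_\theta^2\{\phi(\theta)'t\}$ is uniformly positive definite on the ball. Each derivative of this expression in $(t,\omega,u)$ is bounded by $Ce^{-c_0\|u\|^2}$. So the distribution function of $u_1$ is tame, and its density is bounded below on compact sets.

By the implicit function theorem, its $\alpha/2$ and $1-\alpha/2$ quantiles $Q_n^-(t,\omega)$ and $Q_n^+(t,\omega)$ are tame. By dominated convergence, $Q_n^\pm(t_0,\omega)\to\pm z\sqrt{\dot h'I_c^{-1}\dot h/\omega}$. The credible endpoints under $q_{t,\omega}$ are thus
\begin{equation}\label{eq:ends}
h(\theta(t))+m^{-1/2}Q_n^\pm(t,\omega)+O(e^{-c_0m}).
\end{equation}
They are continuous in $(t,\omega)$, because $q_{t,\omega}$ is continuous in total variation and the distribution function of $h$ is strictly increasing at these points.

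\emph{Step 2: the fixed point.} We use local contraction, as do Wang and Titterington (2006). The population map $t\mapsto\EE_{\theta_0}S(X_1;\phi(\theta(t)))$ fixes $t_0$. Let $\dot\phi$ be the Jacobian of $\phi$ at $\theta_0$. The derivative of $\theta(t)$ at $t_0$ is $I_c^{-1}\dot\phi'$, and $\partial_\phi S$ is the conditional covariance of $T$ given $x$. So in $\theta$-coordinates the population map has Jacobian
\[
I_c^{-1}\dot\phi'\,\EE_{\theta_0}\mathrm{Var}(T\mid X_1)\,\dot\phi=\mathrm{Id}-I_c^{-1}I .
\]
Its eigenvalues lie in $[0,1)$, so it is a strict contraction in a suitable norm.

By (F2) and \eqref{eq:phin}, outside a negligible event the sample map and its Jacobian at $t_0$ are within $O(n^{-1/3})$ of the population values, and its second derivatives are bounded. It is then a contraction of a fixed small ball about $t_0$. Its fixed point $\hat t_\omega$ is continuous in $\omega$ and satisfies $\|\hat t_\omega-t_0\|=O(n^{-1/3})$.

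Parameters outside a fixed neighborhood of $\theta_0$ are at Hellinger distance at least $c_0$ from $\cN$. The net argument of Lemma~\ref{lem:local} therefore puts the maximum likelihood start in the ball outside a negligible event. So coordinate ascent converges to $\hat t_\omega$.

\emph{Step 3: the smooth family.} Fix $J\ge1$. Let $V(x)$ collect the score and the Taylor coefficients of $S(x;\cdot)$ at $\phi(\theta_0)$ up to degree $J$. Let $P(v,\cdot)$ be the Taylor polynomial with coefficients $v$. By Step 2 and the implicit function theorem, the equations
\[
t=P\bigl(v,\phi(\theta(t))\bigr)\qquad\text{and}\qquad t=P\bigl(v,\phi_n(t,\omega)\bigr)
\]
have smooth solutions $t^\circ(v)$ and $t_n(v,\omega)$ near $t_0$, for $v$ near $\mu_0$. By \eqref{eq:phin}, $m(t_n-t^\circ)$ is tame.

Outside a negligible event, the sample map moves $t_n(\bar V,\omega)$ by only a Taylor remainder $O(n^{-(J+1)/3})$. Contraction gives
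\[
\hat t_\omega=t_n(\bar V,\omega)+O(n^{-(J+1)/3}).
\]
In the same way, the identity $t(\theta)=\EE_\theta S(X_1;\phi(\theta))$ gives $t^\circ(\mu(\theta))=t(\theta)+O(\|\theta-\theta_0\|^{J+1})$. Define
\begin{gather*}
G_1(v)=h(\theta(t^\circ(v))),\qquad G(v)=G_1(v)+h(\tau(v))-G_1(\mu(\tau(v))),\\
W_n^\pm(v,\omega)=\pm Q_n^\pm(t_n(v,\omega),\omega)\pm\sqrt m\,\{h(\theta(t_n(v,\omega)))-G_1(v)\}.
\end{gather*}
Then $G(\mu(\theta))=h(\theta)$ and $G(v)-G_1(v)=O(\|v-\mu_0\|^{J+1})$. The functions $W_n^\pm$ are tame, and at $\mu_0$ they tend to $z\sqrt{\dot h'I_c^{-1}\dot h/\omega}$. By \eqref{eq:ends}, the VB endpoints agree with \eqref{eq:family} up to $O(n^{-(J+1)/3})$ outside a negligible event.

Differentiate the equation for $t^\circ$ and use the identity $\dot\phi'\{S(x;\phi(\theta_0))-t_0\}=\nabla\log p_{\theta_0}(x)$. This gives
\[
\nabla G(\mu_0)'(V-\mu_0)=\dot h'I^{-1}\nabla\log p_{\theta_0}=:\psi .
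\]
Thus $s^2=\dot h'I^{-1}\dot h$ and $\nabla_\theta\EE_\theta\psi|_{\theta_0}=\dot h$, and the limit of $W_n^\pm(\mu_0,\omega)$ is $zs\sqrt{\omega^*/\omega}$. Since $J$ is arbitrary, Assumption~\ref{as:smooth} holds. Finally, (F2) gives $G(\bar V)=h(\theta)+\bar\psi-\EE_\theta\psi+O(n^{-2/3})$ outside a negligible event. This proves Assumption~\ref{as:linear}, and with it Assumption~\ref{as:oracle} and the stated length.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
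\item Cai, T., Greengard, P., Goodrich, B. and Gelman, A. (2026). Approximate posterior recalibration. arXiv:2603.20068.
\item Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics} 133, 443--477.
\item Elliott, G., M\"uller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\item Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\item Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika} 99, 57--69.
\item Kirschner, J., Krause, A., Meziu, M. and Mutny, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.
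\item Liu, J. and Li, M. (2025). Bend to mend: toward trustworthy variational Bayes with valid uncertainty quantification. arXiv:2512.22655.
\item Moreira, H. and Moreira, M. J. (2013). Contributions to the theory of optimal tests. Working paper, FGV/EPGE.
\item Patel, Y., McNamara, D., Loper, J., Regier, J. and Tewari, A. (2023). Variational inference with coverage guarantees in simulation-based inference. arXiv:2305.14275.
\item Schafer, C. M. and Stark, P. B. (2009). Constructing confidence regions of optimal expected size. \emph{J. Amer. Statist. Assoc.} 104, 1080--1089.
\item Sugasawa, S. (2026). Fast calibration of generalized posteriors via Dirichlet reweighting. arXiv:2610.35187.
\item Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika} 106, 479--486.
\item Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
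\item Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{Advances in Neural Information Processing Systems} 32.
\item Trotter, H. F. (1959). An elementary proof of the central limit theorem. \emph{Arch. Math.} 10, 226--234.
\item Wang, B. and Titterington, D. M. (2006). Convergence properties of a general algorithm for calculating variational Bayesian estimates for a normal mixture model. \emph{Bayesian Anal.} 1, 625--650.
\item Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.} 114, 1147--1161.
\item Welch, B. L. (1947). The generalization of ``Student's'' problem when several different population variances are involved. \emph{Biometrika} 34, 28--35.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.
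\item Yang, Y., Pati, D. and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.} 48, 886--905.
\end{list}}

\end{document}
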